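# PUBLIC SHOWDOWN RECORDS IDENTIFY EVERY STRATEGY: WHAT A SPECTATOR CAN LEARN AND HOW MANY HANDS IT TAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poker hand history lists the bets, the board, and the cards of the players who reach showdown. Existing guarantees for undoing this censoring need a participant who probes one opponent with a known strategy. A spectator cannot probe and knows nobody's strategy, and card removal ties the hands that are shown to the hands that were folded. This paper inverts the censoring from public records alone. In a betting game with any number of players and a correlated deal, the record identifies every strategy on the path of play, folds included. It suffices that checks and calls have positive frequency and that card removal never blocks the players' ranges completely. No particular hand is required to call. The inverse is Lipschitz, with a constant independent of the deck size and the number of bet sizes. For a fixed number of players, depth, and blocking margin, an explicit polynomial-time estimator reaches error $\delta$ from $O(nL/(\beta\delta^2))$ records. Here $n$ counts private hands, $L$ counts public nodes, and $\beta$ is an observable call-down frequency. This rate is minimax optimal. If players post antes and every hand sometimes checks, the law of the deal is identified too. Finally, when bets are called by only one player, there is a threshold: identification holds if the calling frequency sufficiently exceeds the strength of card removal, and can fail when the two have the same order.

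## 1 INTRODUCTION

Public hand histories are the most plentiful evidence of how poker is played, and they omit most of the private cards. A card is disclosed only when its owner and at least one rival stay to the end. The sample is therefore selected by the strategies one wants to estimate.

Anonymous (2027) studies this censoring from a seat at a two-player table. The agent plays a known safe probe, the law of its observations is linear in the opponent's plan, and the identified set is a polytope. That work also shows that raw showdown frequencies are biased, and it corrects them with propensities taken from a nominal opponent model. It leaves open whether the public record can correct itself, with no probe and no model of any player.

Two difficulties appear once the probe is gone. The law of the record becomes multilinear in several unknown plans. Moreover, the hands share a deck, so an unseen folded hand changes which cards the others can show. Reading a showdown requires the folding ranges, while recovering a folding range requires reading showdowns. This circularity can destroy identification (Theorem 6.3).

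The rules of betting supply an order in which the circle can be broken. A player who has matched the current bet cannot fold until someone else bets. If the others only check and call, every hand in that player's range is shown. The remaining distortion comes from the deck, and it can be removed by computing the stationary law of a Markov chain. Showdowns with no folds then determine the first folds, these make showdowns with one fold readable, and so on.

Three results follow.

- **We prove** that public records determine the joint law of all cards and actions, through an inequality that reverses data processing (Theorem 4.1). Under a further condition the deal itself may be unknown (Theorem 4.3).
- **We construct** an estimator that solves only linear systems. Its sample complexity is optimal in the number of hands, the size of the public tree, the call-down frequency, and the accuracy (Theorems 5.2 and 5.3). It supports safe exploitation with no probing (Corollary 7.1).
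- **We locate** the point at which showdowns against a single caller stop being enough (Theorems 6.2 and 6.3).

## 2 Related Work

The closest results concern a participant in a two-player game. Davis et al. (2019) constrain the opponent's plan using a random probe that never folds. Guo (2026) carries selected lines to showdown with safe probes, recovers fold mass by flow conservation, and proves per-target rates that are inverse in the reveal probability. Anonymous (2027) shows that a known full-support probe identifies the value of every deployment. Calling down, and obtaining folds by subtraction, are ideas from this line. What is new here is that all strategies are unknown, nobody intervenes, and folded third parties are correlated with the hands shown.

Bayesian and expectation–maximization opponent models sum over hidden cards (Southey et al., 2005; Mealing & Shapiro, 2017). Ganzfried (2025) proves consistency with identifiability as a hypothesis. Theorem 4.1 establishes identifiability, and does so for an observer with less information than a player.

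In graphical missing-data models, a variable that drives its own missingness generally prevents identification (Nabi et al., 2020). Known marginals can restore it (Hirano et al., 2001). Theorem 4.3 uses the betting tree in place of known marginals. A two-player showdown table is quasi-independent in the sense of Goodman (1968). Recovering weights as a stationary law is adapted from spectral ranking (Maystre & Grossglauser, 2015; Negahban et al., 2017).

## 3 Preliminaries

There are $m\ge2$ players. Chance draws private hands $h=(h_1,\dots,h_m)$ and a sequence of boards from a joint law $P$. Each hand takes at most $n$ values. The law $P$ is known, except in Theorem 4.3.

Play follows a finite public tree with $L$ nodes and at most $D$ nodes on any path. A nonterminal node either reveals the next board or is a decision of one player. We write $va$ for the child of $v$ after move $a$. At a decision $v$ of player $i$, the profile $\sigma$ chooses action $a$ with probability $\sigma_v(a\mid h_i)$.

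A player is *live* until folding. Each live player is *matched* or *unmatched*, according to whether that player has met the current bet.

**Definition 3.1 (Betting game).** The tree obeys three rules.

- **(R1)** The actor at a decision is live and has a passive action $\mathsf c$, a check or a call. The fold $\mathsf f$ is available only to an unmatched actor. Every other action leaves the actor matched, and $\mathsf c$ keeps all matched players matched.
- **(R2)** All live players are matched at board nodes and their children, at showdowns, and whenever a matched player acts.
- **(R3)** If only one live player remains, play ends and nothing is shown. Every other terminal is a *showdown*, where all boards have been revealed and all live hands are shown.

These rules cover Leduc and limit and no-limit hold'em, with antes or blinds. An all-in player stays matched. Board nodes, showdowns, and decisions of matched players are called *open*. Let $K$ bound the number of open nodes on a path. With $r$ betting rounds one can take $K=(m+1)r$.

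A *record* consists of the public path and the hands shown. Records are i.i.d. with law $Q_\sigma$. The uncensored law of the path and all hands is $\mathbb P_\sigma$.

Under the true profile $\sigma$, let $Q(v)$ be the probability of reaching $v$. Let $p_v$ be the law of the next move, and let $q_v$ be the law of the shown hands when $v$ is a showdown. These three quantities are observable. Let $\pi_v$ be the conditional law of $h$ at $v$, with marginals $\pi^i_v$. Conditions and sums over nodes refer to reached nodes with at least two live players.

The norm $\|\cdot\|$ is $\ell_1$, and $\mathrm H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. The error of a profile $\sigma'$ is

$$\mathrm{Err}(\sigma')=\sum_{\text{decisions }v}Q(v)\,\mathbb E_{h\sim\pi_v}\big\|\sigma'_v(\cdot\mid h_i)-\sigma_v(\cdot\mid h_i)\big\|,$$

where $i$ is the actor at $v$. It counts every decision, including those made with hands that are later folded.

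Let $P_v(h)$ be the chance probability of $h$ together with the boards on the path to $v$. Fix positive weights $\nu_i$ and write

$$P_v(h)\propto\chi_v(h)\prod_i\nu_i(h_i),\qquad \max_h\chi_v(h)=1 .$$

For a shuffled deck, $\nu_i$ is uniform and $\chi_v$ is the indicator that no card is used twice.

For live $i$, let $\mathcal H_i(v)$ be the set of hands that occur in the support of $P_v$. Let $x^i_v(h_i)$ be the product of $i$'s action probabilities on the path to $v$. The *range* $\rho^i_v$ is the distribution on $\mathcal H_i(v)$ proportional to $\nu_ix^i_v$. When $i$ folds, both $\mathcal H_i$ and $\rho^i$ are frozen at their values just after the fold. Thus

$$\pi_v(h)\propto\chi_v(h)\prod_j\rho^j_v(h_j), \tag{1}$$

and one player's action never changes another player's range.

**Assumption 3.2 (Blocking margin).** There is $\gamma>0$ such that, for every node $v$, live player $i$, and hands $b,b'\in\mathcal H_i(v)$,

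$$\sum_{h_{-i}}\chi_v(b,h_{-i})\,\chi_v(b',h_{-i})\prod_{j\ne i}\rho^j_v(h_j)\ \ge\ \gamma .$$

In heads-up hold'em this says that no four cards block more than a $1-\gamma$ share of a range. In a card game it holds, for some $\gamma>0$, under every fully mixed profile, provided the deck can supply $m+1$ hands and the board. If $\chi_v\ge\chi_0>0$ everywhere, it holds for all profiles with $\gamma=\chi_0^2$. The dependence need not be weak.

**Assumption 3.3 (Checks and calls occur).** At every reached decision, $p_v(\mathsf c)>0$.

This concerns public frequencies only. Strategies may be pure, and weak hands may always fold to a bet.

To quantify the assumption, define the *call-down walk* on the public tree. At a board node it follows $p_v$. At a decision of an unmatched player it takes $\mathsf c$. At a decision of a matched player it takes $\mathsf c$ with probability $1/2$ and otherwise follows $p_v$. Let $\tilde Q(u\mid v)$ be the probability that the walk from $v$ visits $u$. The *call-down frequency* $\beta$ is the largest number such that

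$$Q(u\mid v)\ge\beta\,\tilde Q(u\mid v)$$

for all reached $v$ and all descendants $u$, reached or not. Assumption 3.3 is equivalent to $\beta>0$. In heads-up poker with $r$ rounds, $p_v(\mathsf c)\ge p_0$ everywhere gives $\beta\ge p_0^{2r}$.

## 4 Public Records Identify Every Strategy

Hiding cards can only bring two laws closer together. In a betting game this contraction is limited.

**Theorem 4.1 (Censoring has a stable inverse).** *Let $\sigma$ satisfy Assumptions 3.2 and 3.3. For every profile $\sigma'$,*

$$\|\mathbb P_\sigma-\mathbb P_{\sigma'}\|\ \le\ \mathrm{Err}(\sigma')\ \le\ \frac{C}{\sqrt\beta}\,\mathrm H(Q_\sigma,Q_{\sigma'}),\qquad C=D^{m+1}(m/\gamma)^{O(mK)} .$$

*In particular, $Q_\sigma$ determines $\mathbb P_\sigma$ and every player's behavior at every information set reached with positive probability.*

Nothing is assumed about $\sigma'$, so the identification is global. The constant involves neither $n$ nor $L$. Any model that fits the public record must therefore also fit the hidden play. All proofs are in Appendix A.

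**Corollary 4.2 (Likelihood training).** *Let $\sigma$ be as above and lie in a finite class $\Theta$ of profiles. With probability at least $1-\alpha$, every maximizer $\hat\sigma\in\Theta$ of the likelihood of $N$ records satisfies*

$$\mathrm{Err}(\hat\sigma)\le C\sqrt{\frac{2\ln(|\Theta|/\alpha)}{\beta N}} .$$

The next result removes knowledge of the deal. An *all-check line* is a path on which every action is $\mathsf c$.

**Theorem 4.3 (The deal is identified too).** *Suppose all players are matched at the root. Consider pairs $(P,\sigma)$ and $(P',\sigma')$ in both of which every hand checks with positive probability at every decision on an all-check line. If the first pair satisfies Assumptions 3.2 and 3.3 and the two record laws agree, then $P'=P$ and $\mathrm{Err}(\sigma')=0$.*

Under these conditions a biased shuffle can be told apart from selective folding, even though each hand influences whether it is shown.

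## 5 Reconstruction from Balance Equations

Two maps pass between ranges and joint laws. The first, $\mathrm{Join}_v(\rho)$, is the normalization of $\chi_v\prod_j\rho^j$. Throughout, normalizing a zero vector returns an arbitrary distribution.

For the second, fix a player $i$. For a signed measure $\mu$ on hand profiles, set

$$W_\mu(b,b')=\sum_{h_{-i}}\mu(b,h_{-i})\,\chi_v(b',h_{-i}),$$

$$(\mathcal L_\mu r)(b)=\sum_{b'}\big[W_\mu(b,b')r(b')-W_\mu(b',b)r(b)\big].$$

For $\mu\ge0$, let $\mathrm{Split}^i_v(\mu)$ be any distribution $r$ on $\mathcal H_i(v)$ with $\mathcal L_\mu r=0$. This is a stationary law of the chain that jumps from $b'$ to $b$ at rate $W_\mu(b,b')$, so it always exists. Computing it requires no knowledge of any strategy. Put

$$\|\mu\|_{(i)}=\max_{b'}\sum_b|W_\mu(b,b')|\ \le\ \|\mu\| .$$

**Lemma 5.1 (Join and split).** *Let $\pi=\mathrm{Join}_v(\rho)$ have a positive normalizer. Then $\mathcal L_\pi\rho^i=0$. If $\rho^{-i}$ satisfies the inequality of Assumption 3.2, then for all ranges $\hat\rho$, measures $\mu\ge0$, and $t\ge0$,*

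$$\|\mathrm{Join}_v(\hat\rho)-\pi\|\le\frac2\gamma\sum_j\|\hat\rho^j-\rho^j\|,\qquad t\,\|\mathrm{Split}^i_v(\mu)-\rho^i\|\le\frac2\gamma\,\|\mu-t\pi\|_{(i)} .$$

The estimator takes distributions $\hat p_v$ and $\hat q_v$ as input. For a move $a\ne\mathsf f$ it forms

$$\hat\mu_{v,a}=\begin{cases}\hat p_v(a)\,\mathrm{Join}_{va}(\hat\rho_{va})&\text{at a board node,}\\ \hat p_v(a)\,\mathrm{Join}_{v}(\hat\rho^i_{va},\hat\rho^{-i}_v)&\text{at a decision of }i.\end{cases}$$

For $s=0,\dots,m-2$ in turn, it processes the nodes with exactly $s$ folded players. The folded ranges at these nodes are known from earlier passes.

1. **Matched players, from the leaves up.**
   - At a showdown with live set $S$ and folded set $F$, let $\hat\psi_v(h_F\mid h_S)\propto\chi_v(h)\prod_{j\in F}\hat\rho^j_v(h_j)$. Set $\hat\rho^j_v=\mathrm{Split}^j_v(\hat q_v\hat\psi_v)$ for $j\in S$.
   - At a board node, set $\hat\rho^j_v=\mathrm{Split}^j_v(\sum_a\hat\mu_{v,a})$ for live $j$.
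   - At a decision of $i$, set $\hat\rho^j_v=\hat\rho^j_{v\mathsf c}$ for matched $j\ne i$. If $i$ is matched, then set $\hat\rho^i_v=\mathrm{Split}^i_v(\sum_a\hat\mu_{v,a})$.
2. **Unmatched players, from the root down.** Copy the range from the parent. At the root, use the known initial range.
3. **Folds.** Where $i$ may fold, set $\hat\mu_{v,\mathsf f}=\big(\mathrm{Join}_v(\hat\rho_v)-\sum_{a\ne\mathsf f}\hat\mu_{v,a}\big)_+$. Use $\mathrm{Split}^i_v(\hat\mu_{v,\mathsf f})$ as $i$'s range at $v\mathsf f$ and below.

The output is $\hat\sigma_v(a\mid h_i)\propto\sum_{h_{-i}}\hat\mu_{v,a}(h)$.

By (R1) and (R2), Step 1 never needs an unmatched player's range and never crosses a fold. The procedure is therefore well defined. Its number of arithmetic operations is polynomial in $Ln^m$, the size of the game tree.

**Theorem 5.2 (Sample complexity).** *Run the estimator on the empirical frequencies of $N$ records, resolving arbitrary choices and unvisited nodes by a fixed rule. Under Assumptions 3.2 and 3.3,*

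$$\mathbb E\,\mathrm{Err}(\hat\sigma)\le C\sqrt{\frac{mnL}{\beta N}} .$$

**Theorem 5.3 (Matching lower bound).** *Let $n$ and $J$ be even and $0<\beta\le1/2$. There is a two-player, one-round betting game with $n$ hands and $L=3J+3$, and a family of profiles with $\gamma=1$ and call-down frequency $\beta$, on which every estimator has worst-case expected error at least*

$$\frac1{16}\min\Big\{1,\sqrt{\frac{nJ}{\beta N}}\Big\}.$$

*This remains true if the estimator knows the second player's strategy and sees that player's cards.*

With $m$, $D$, and $\gamma$ held fixed, the worst-case cost is thus of order $nL/(\beta\delta^2)$. A participant using a known probe with the same call-down frequency can need just as many hands.

## 6 The One-Caller Threshold

At a full table it is rare for everyone to call. It is much more common for one player to call while the rest fold. This section determines when such showdowns are enough.

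**Definition 6.1 (One-caller frequency and spread).** An *update* for a live player $i$ is a node entered by a board card or by a non-fold action of $i$. A profile has *one-caller frequency* at least $\beta_1\in(0,1]$ if, from every update $v$ for every $i$, there is a downward random walk that

- follows $p_u$ at board nodes and at decisions of $i$;
- ends almost surely at a showdown where $i$ is live;
- visits each node $u$ with probability at most $Q(u\mid v)/\beta_1$.

A profile is *$\eta$-spread* if Assumption 3.2 holds with $\gamma=1-\eta$ and, for all $v$, live $i$, and $h$ in the support of $P_v$,

$$\sum_b\rho^i_v(b)\chi_v(b,h_{-i})\ge1-\eta .$$

The walk may let all but one of the other players fold. The parameter $\eta$ measures card removal and is zero for independent deals. Suppose hands have $c_1$ cards, the board has $c_2$, and no card belongs to a range with probability above $\theta$. A union bound then gives $\eta\le m(mc_1+c_2)\theta$.

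**Theorem 6.2 (Above the threshold).** *Let $\sigma$ and $\sigma'$ be $\eta$-spread with $\eta\le1/2$, and let $\sigma$ have one-caller frequency at least $\beta_1$. Then*

$$\mathrm{Err}(\sigma')\le300\,mD^2\Big(\frac{\mathrm H(Q_\sigma,Q_{\sigma'})}{\sqrt{\beta_1}}+\eta\min\Big\{1,\frac{\mathrm{Err}(\sigma')}{\beta_1}\Big\}\Big).$$

*In particular, if $\beta_1\ge600\,mD^2\eta$, then $\mathrm{Err}(\sigma')\le600\,mD^2\,\mathrm H(Q_\sigma,Q_{\sigma'})/\sqrt{\beta_1}$.*

Assumption 3.3 is not used, and the constant is polynomial. Below the threshold, the theorem still confines spread profiles with the same record law to error $O(mD^2\eta)$. Both the threshold and this residual error have the right order in $\eta$.

**Theorem 6.3 (Card removal can cancel the evidence).** *There is an absolute constant $c>0$ with the following property. For every even $n\ge52$, there is a four-player game of bounded depth, with one card per player from an $n$-card deck, and two $(22/n)$-spread profiles with one-caller frequency at least $c/n$, such that*

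$$Q_\sigma=Q_{\sigma'}\qquad\text{and}\qquad\mathrm{Err}(\sigma')\ge c/n .$$

In one profile the first raiser favors high cards, and in the other low cards. Every raise is sometimes called and shown down. At each showdown, the cards held by the folded players offset the preference exactly.

## 7 Safe Deployment without Probing

Let an agent take seat $i$ with strategy $z$, and write $V(z,\sigma)$ for its expected payoff against $\sigma^{-i}$. Payoffs lie in $[-U,U]$, and a player's payoff is fixed upon folding. Let $Q_z(v)$ be the probability of reaching $v$ under $(z,\sigma^{-i})$. Let $\kappa(z)$ be the largest ratio $Q_z(v)/Q(v)$ over opponents' decisions at which $i$ is live and $Q_z(v)>0$. It is infinite if $\sigma$ never reaches one of them.

**Corollary 7.1 (Public coverage suffices).** *Under Assumption 3.2, for every profile $\hat\sigma$ and every $z$ with $\kappa(z)<\infty$,*

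$$|V(z,\hat\sigma)-V(z,\sigma)|\le U\gamma^{-2}\kappa(z)\,\mathrm{Err}(\hat\sigma).$$

Only betting lines need to be covered. The agent may bluff with hands that the recorded player never bet.

In a two-player zero-sum game, maximize $V(z,\hat\sigma)$ subject to $\mathrm{expl}(z)\le\varepsilon$. This is one sequence-form linear program (Anonymous, 2027, Theorem 3.3), and its solution is safe on every sample. If $\kappa$ bounds $\kappa(z)$ over the safe set, the solution is within $2U\gamma^{-2}\kappa\,\mathrm{Err}(\hat\sigma)$ of the best safe response before the agent has played a hand.

## A PROOFS

Two elementary facts are used repeatedly. First, in any norm,

$$\|x\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le2\|x-y\| . \tag{2}$$

This also holds when $y=0$ and $y/\|y\|$ is read as any unit vector.

Second, run $\sigma$ and $\sigma'$ on the same deal and couple their actions maximally until they first differ. They differ with probability at most $\mathrm{Err}(\sigma')/2$. Hence

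$$\|\mathbb P_\sigma-\mathbb P_{\sigma'}\|\le\mathrm{Err}(\sigma'). \tag{3}$$

*Proof of Lemma 5.1.* Let $Z\le1$ be the normalizer of $\pi$. Then $W_\pi(b,b')=\rho^i(b)G(b,b')$, where

$$G(b,b')=Z^{-1}\sum_{h_{-i}}\chi_v(b,h_{-i})\chi_v(b',h_{-i})\prod_{j\ne i}\rho^j(h_j).$$

The symmetry of $G$ gives $\mathcal L_\pi\rho^i=0$.

Under the assumption, $G\ge\gamma$ and $Z\ge\gamma$. The bound for Join follows from (2), from $\chi_v\le1$, and from $\|\prod_j\hat\rho^j-\prod_j\rho^j\|\le\sum_j\|\hat\rho^j-\rho^j\|$.

Each column of $W_\pi$ sums to at most one. So $I+\mathcal L_\pi$ is column-stochastic, and every entry in its row $b$ is at least $\gamma\rho^i(b)$. It therefore contracts zero-sum vectors by a factor $1-\gamma$, and $\|\mathcal L_\pi y\|\ge\gamma\|y\|$ for every such vector $y$. Take $r=\mathrm{Split}^i_v(\mu)$ and $y=r-\rho^i$. Since $\mathcal L_\mu$ is linear in $\mu$,

$$t\gamma\|r-\rho^i\|\le\|\mathcal L_{t\pi}r\|=\|\mathcal L_{t\pi-\mu}r\|\le2\|\mu-t\pi\|_{(i)} .\qquad\square$$

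The next proposition holds for arbitrary inputs. Define the input errors by

$$\xi_v=\|\hat p_v-p_v\|\ \text{ at nonterminal nodes},\qquad \xi_v=\max_{i\text{ live}}\|(\hat q_v-q_v)\hat\psi_v\|_{(i)}\ \text{ at showdowns}.$$

At a showdown, $\xi_v\le\|\hat q_v-q_v\|$.

Set $w(u)=\sum_{v\preceq u}Q(v)\tilde Q(u\mid v)$, where $v$ ranges over $u$ and its ancestors. Then $w(u)\le DQ(u)/\beta$ and $\sum_uw(u)\le D^2$. By Cauchy–Schwarz, every $y\ge0$ satisfies

$$\sum_uw(u)y_u\le\Big(\frac{D^3}\beta\sum_uQ(u)y_u^2\Big)^{1/2}. \tag{4}$$

Put $A=4m/\gamma^2$, $B=K(2A)^K$, and $C_0=2(6ADB)^{m-1}$. The constant in Sections 4 and 5 is $C=4D^2C_0$.

**Proposition A.1 (Error propagation).** *Under Assumptions 3.2 and 3.3, every run of the estimator satisfies $\mathrm{Err}(\hat\sigma)\le C_0\sum_uw(u)\xi_u$.*

*Proof.* Let $e^j_v=\|\hat\rho^j_v-\rho^j_v\|$. Let $M_v$, $F_v$, and $E_v$ be its maxima over matched, folded, and all players, respectively. An empty maximum is zero.

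Let $G_v=\sum_u\tilde Q(u\mid v)\xi_u$ be the expected input error along the call-down walk from $v$. The walk stays on reached nodes, contains no fold, and ends at a showdown. Put

$$\Gamma=\sum_vQ(v)G_v=\sum_uw(u)\xi_u .$$

**Matched players.** Consider a showdown, and write $\pi_v=q_v\psi_v$. By (1),

$$q_v(h_S)=Z^{-1}\prod_{j\in S}\rho^j_v(h_j)\sum_{h_F}\chi_v(h)\prod_{j\in F}\rho^j_v(h_j),\qquad Z\ge\gamma .$$

Applying (2) to $\psi_v(\cdot\mid h_S)$ for each $h_S$ gives $\|q_v\hat\psi_v-\pi_v\|\le2mF_v/\gamma$. Lemma 5.1 then gives $M_v\le A(\xi_v+F_v)$.

Next consider a decision of a matched player $i$. Each other live player has error at most $M_{v\mathsf c}$. Since $\pi_v=\sum_ap_v(a)\pi_{va}$, Lemma 5.1 gives

$$e^i_v\le\frac2\gamma\Big[\xi_v+\frac{2m}\gamma\sum_ap_v(a)\big(M_{va}+M_{v\mathsf c}+F_v\big)\Big].$$

Moves with $p_v(a)=0$ contribute only through $\xi_v$. At a board node the same bound holds for every live player, without the term $M_{v\mathsf c}$. So at every nonterminal open node,

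$$M_v\le2A\Big(\xi_v+F_v+\sum_a\tilde Q(va\mid v)M_{va}\Big).$$

At all remaining nodes, $M_v\le M_{v\mathsf c}$. The quantity $F_v$ is constant along the walk, which meets at most $K$ open nodes. Induction from the leaves gives

$$M_v\le B\,(F_v+G_v). \tag{5}$$

**One decision.** At a decision $v$ of player $i$, put $\Delta_v=\sum_a\|\hat\mu_{v,a}-p_v(a)\pi_{va}\|$. By Lemma 5.1 the non-fold terms sum to at most

$$X=\xi_v+\frac{2m}\gamma\sum_{a\ne\mathsf f}p_v(a)(E_v+E_{va}).$$

Taking a positive part cannot increase the distance to a nonnegative measure. The fold term is therefore at most $2mE_v/\gamma+X$. Together with Lemma 5.1 at $t=p_v(\mathsf f)$, this yields

$$\Delta_v\le2\xi_v+\frac{6m}\gamma E_v+\frac{4m}\gamma\sum_{a\ne\mathsf f}p_v(a)E_{va},\qquad p_v(\mathsf f)\,e^i_{v\mathsf f}\le\frac2\gamma\Delta_v . \tag{6}$$

**Induction on folds.** Let $R_s$ be the sum of $Q(v)\Delta_v$ over decisions with at most $s$ folded players, and let $R_{-1}=0$. Draw a public path under $\sigma$. Write $\max^{(s)}$ for a maximum over its nodes with at most $s$ folded players, where $s\le m-2$.

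Every folded range at such a node was computed at a decision with at most $s-1$ folded players. By (6),

$$\mathbb E\,{\max}^{(s)}F_v\le2R_{s-1}/\gamma .$$

An unmatched player's error is either zero or copied from an ancestor at which that player was matched. So (5) gives

$$\mathbb E\,{\max}^{(s)}E_v\le B\,(2R_{s-1}/\gamma+\Gamma).$$

Sum the first inequality of (6) along the path, and use $\xi_v\le G_v$:

$$R_s\le2\Gamma+\frac{10mDB}\gamma\Big(\frac2\gamma R_{s-1}+\Gamma\Big)\le5ADB\,(R_{s-1}+\Gamma).$$

Hence $R_{m-2}\le(6ADB)^{m-1}\Gamma$.

Finally, $p_v(a)\pi^i_{va}(h_i)=\pi^i_v(h_i)\sigma_v(a\mid h_i)$. Applying (2) to each hand's vector of action weights gives $\mathrm{Err}(\hat\sigma)\le2R_{m-2}$. $\square$

*Proof of Theorem 4.1.* The first inequality is (3). Both sides of the second are continuous in $\sigma'$, so we may take $\sigma'$ fully mixed.

Give the estimator the inputs $p'_v,q'_v$ generated by $\sigma'$. By (1) and the identity $\mathcal L_\pi\rho^i=0$, the ranges of $\sigma'$ are an admissible choice at every step. This run outputs $\sigma'$ at every information set of positive probability. Proposition A.1 therefore bounds $\mathrm{Err}(\sigma')$.

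At a node $u$, let $x$ and $x'$ list the unconditional probabilities of its outcomes under the two profiles. The outcomes are the next moves or the shown hands. For probability vectors, $\|p-p'\|\le2\|\sqrt p-\sqrt{p'}\|_2$. Combining this with (2) in $\ell_2$ gives $Q(u)\xi_u^2\le16\|\sqrt x-\sqrt{x'}\|_2^2$.

Outcomes at nodes of equal depth are disjoint events of the record. Data processing at each depth gives

$$\sum_uQ(u)\xi_u^2\le16D\,\mathrm H(Q_\sigma,Q_{\sigma'})^2 . \tag{7}$$

Now apply (4). $\square$

*Proof of Corollary 4.2.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\sigma'$ has likelihood at least that of $\sigma$ with probability at most $(1-\mathrm H^2/2)^N\le e^{-N\mathrm H^2/2}$, where $\mathrm H=\mathrm H(Q_\sigma,Q_{\sigma'})$. Take a union bound over $\Theta$ and apply Theorem 4.1. $\square$

*Proof of Theorem 4.3.* Let $\mu_v=P_v\prod_ix^i_v$, and define $\mu'_v$ likewise. We show by backward induction that $\mu'_v=\mu_v$ on all-check lines. On these lines all players are live and matched, and all factors $x^i_v$ and $x'^i_v$ are positive.

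At a showdown, $\mu_v$ is part of the record law. At a board node, $\mu_v=\sum_a\mu_{va}$. The conditional law of that board given the hands is $\mu_{va}/\mu_v$, so it also agrees in the two models.

At a decision $v$, the equality $\mu'_{v\mathsf c}=\mu_{v\mathsf c}$ gives $P'_v=P_v\prod_ig_i(h_i)$ for positive functions $g_i$. All later board laws agree by induction, and they do not depend on the betting. Hence $P'_u=P_u\prod_ig_i$ throughout the subtree of $v$.

In this subtree the second model has the form (1), with the same kernels $\chi_u$ and with ranges proportional to $\nu_ig_ix'^i_u$. These ranges are an admissible run of Step 1 on the reached nodes without folds. The inputs of that run are exact, because the record laws agree.

Inequality (5) uses only Step 1, and it gives $M_v=0$. Thus $\pi'_v=\pi_v$. Since $Q'(v)=Q(v)$, we obtain $\mu'_v=\mu_v$.

At the root this identifies the law of the hands. The board laws were identified along the way, so $P'=P$. Theorem 4.1 now applies. $\square$

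*Proof of Theorem 5.2.* Let $N_u$ be the number of records that visit $u$. At a nonterminal node with $d_u$ children, $\mathbb E[\xi_u\mid N_u]\le\sqrt{d_u/N_u}$ whenever $N_u\ge1$.

At a showdown $u$, condition on all public paths and on the hands shown at showdowns with fewer folds. This fixes $\hat\psi_u$. The hands shown at $u$ remain i.i.d. with law $q_u$.

Fix $i$ and $b'$. The vector $W_{\hat q_u\hat\psi_u}(\cdot,b')$ is an average of $N_u$ independent vectors, each with at most one nonzero coordinate, which lies in $[0,1]$. Its $\ell_1$ deviation from its mean has expectation at most $\sqrt{n/N_u}$.

Changing one sample changes this deviation by at most $2/N_u$. By the bounded-differences inequality, the centered deviation is sub-Gaussian with variance proxy $1/N_u$. Maximizing over at most $mn$ pairs $(i,b')$ gives

$$\mathbb E[\xi_u\mid N_u]\le\sqrt{n/N_u}+\sqrt{2\ln(mn)/N_u}\le2\sqrt{mn/N_u}.$$

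Set $d_u=mn$ at showdowns. Since $\xi_u\le2$ always, every case, including $N_u=0$, satisfies $\mathbb E[\xi_u\mid N_u]\le\sqrt{8d_u/(N_u+1)}$. For a binomial count, $\mathbb E(N_u+1)^{-1}\le1/(NQ(u))$. Therefore

$$\sum_uQ(u)(\mathbb E\xi_u)^2\le\frac8N\sum_ud_u\le\frac{16\,mnL}N .$$

Proposition A.1 and (4) complete the proof. $\square$

*Proof of Theorem 5.3.* We use Assouad's method (Tsybakov, 2009). Hands are independent and uniform. Player 1 checks with probability $1/2$, in which case player 2 checks. Otherwise player 1 bets one of $J$ sizes, and player 2 calls with probability $\beta$ whatever the cards.

Pair the hands and pair the sizes, forming $nJ/4$ blocks of shape $2\times2$. Give each block a sign. Within a block, let the betting probabilities be $(1\pm\tau)/(2J)$, in a checkerboard oriented by the sign, where

$$\tau=\tfrac14\min\{1,\sqrt{nJ/(\beta N)}\}.$$

Row and column sums do not depend on the signs, so neither do the public frequencies. The call-down frequency is $\beta$.

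Flipping one sign changes four showdown probabilities, each of the form $\beta(1\pm\tau)/(2nJ)$. The squared Hellinger distance for one record is at most $4\beta\tau^2/(nJ)$. The laws of $N$ records are thus within total variation $1/2$.

The two strategies differ by $4\tau/(nJ)$ in that block's contribution to $\mathrm{Err}$. Under uniform signs, every estimator therefore incurs expected error at least $\frac12\cdot\frac12\cdot4\tau/(nJ)$ on the block. Summing over blocks gives $\tau/4$. Player 2's cards and strategy carry no information about the signs. $\square$

*Proof of Theorem 6.2.* Abbreviate $\mathrm{Err}=\mathrm{Err}(\sigma')$ and $\mathrm H=\mathrm H(Q_\sigma,Q_{\sigma'})$. At nodes reached by both profiles, put

$$\delta_v=\|\pi_v-\pi'_v\|,\qquad d^i_v=\|\pi^i_v-\pi'^i_v\|,\qquad e^i_v=\|\rho^i_v-\rho'^i_v\| .$$

Let $\xi_v$ be $\|p_v-p'_v\|$ or $\|q_v-q'_v\|$. At nodes that only $\sigma$ reaches, set $\delta_v=d^i_v=\xi_v=2$. The proof of (7) still applies. By (2) and (3), applied at each depth,

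$$\sum_vQ(v)\delta_v\le2D\min\{1,\mathrm{Err}\}. \tag{8}$$

**Marginals track ranges.** Fix a live player $i$ at a node reached by both profiles. Let $\bar{\mathcal L}$ be $\mathcal L$ with $\chi_v$ replaced by $1-\chi_v$. The identity $\mathcal L_\pi\rho^i=0$ becomes $\pi^i-\rho^i=\bar{\mathcal L}_\pi\rho^i$. Hence

$$(\pi^i-\pi'^i)-(\rho^i-\rho'^i)=\bar{\mathcal L}_\pi(\rho^i-\rho'^i)+\bar{\mathcal L}_{\pi-\pi'}\rho'^i .$$

For all signed $\mu$ and $r$,

$$\|\bar{\mathcal L}_\mu r\|\le2\sum_{h,b}|\mu(h)|\,|r(b)|\,\big(1-\chi_v(b,h_{-i})\big).$$

The columns of $W_\pi$ sum to at least $1-\eta$, so the first term has norm at most $2\eta e^i_v$. Because $\sigma'$ is spread, the second has norm at most $2\eta\delta_v$. Lemma 5.1 gives $e^i_v\le4\delta_v$. Therefore

$$|d^i_v-e^i_v|\le10\eta\,\delta_v . \tag{9}$$

**Following one caller.** Follow the walk of Definition 6.1 for player $i$. There are three cases.

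- At a showdown, or at a node that $\sigma'$ does not reach, $d^i_u\le\xi_u$.
- At a board node or a decision of $i$, $d^i_u\le\xi_u+\sum_ap_u(a)d^i_{ua}$.
- At another player's decision, $i$'s range does not change. By (9), $d^i_u\le d^i_{ua}+10\eta(\delta_u+\delta_{ua})$ for each child that the walk visits.

So at an update $v$, the error $d^i_v$ is at most the expected sum of $\xi_u+20\eta\delta_u$ along the walk.

Let $T$ be the sum of $Q(v)d^i_v$ over all players $i$ and their updates $v$. For each $i$, the walks give node $u$ total weight at most $DQ(u)/\beta_1$, and these weights sum to at most $D^2$. The argument of (4), with (7) and (8), gives

$$T\le mD^2\Big(\frac{4\mathrm H}{\sqrt{\beta_1}}+40\eta\min\Big\{1,\frac{\mathrm{Err}}{\beta_1}\Big\}\Big).$$

**Recovering actions.** At a decision $v$ of $i$, obtain the fold by subtraction and apply (2) to each hand. The expected action error at $v$ is at most

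$$4\xi_v+2d^i_v+4\sum_{a\ne\mathsf f}p_v(a)d^i_{va}.$$

If $\sigma'$ does not reach $v$, the term $4\xi_v$ alone suffices. Otherwise let $u$ be the last update for $i$ at or before $v$. Then $e^i_v=e^i_u$, so $d^i_v\le d^i_u+10\eta(\delta_u+\delta_v)$. If there is no such update, then $e^i_v=0$ and $d^i_v\le10\eta\delta_v$.

Distinct decisions of $i$ on one path have distinct last updates. Summing over decisions gives

$$\mathrm{Err}\le4\sum_vQ(v)\xi_v+6T+20(m+1)\eta\sum_vQ(v)\delta_v .$$

By (7) and Cauchy–Schwarz, $\sum_vQ(v)\xi_v\le4D\mathrm H$. Substituting this, (8), and the bound on $T$ proves the theorem. $\square$

*Proof of Theorem 6.3.* The deck has $k=n/2\ge26$ high cards and $k$ low cards. A range has *tilt* $t$ if it weights each high card $t$ times as much as each low card.

Suppose two hidden players have tilts $s$ and $t$. If $a$ high and $b$ low cards remain for them, their total weight is

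$$Z_{a,b}=a(a-1)st+ab(s+t)+b(b-1).$$

Define $\phi(s,t)=\sqrt{Z_{k,k-2}/Z_{k-2,k}}$. Suppose both shown players have tilt $\phi(s,t)$. Then a given pair of high cards is shown exactly as often as a given pair of low cards, and the two mixed patterns are equally likely. Such a showdown is invariant under exchanging the halves of the deck.

We have $Z_{k,k-2}-Z_{k-2,k}=(4k-6)(st-1)$. For $s,t\in[1/2,2]$ we also have $2k^2\le Z_{k-2,k}\le9k^2$. On this domain,

$$\phi(s,t)^2-1=\theta\,\frac{st-1}k\quad\text{for some }\theta\in[1/3,2]. \tag{10}$$

Set

$$u_1=\phi(2,1),\qquad u_2=\phi(u_1,\tfrac12),\qquad u_3=\phi(2,u_2),\qquad u_4=\phi(u_2,u_3).$$

Applying (10) in this order shows that $u_1-1$, $1-u_2$, and $u_3-1$ are positive, of order $1/k$, and at most $1/k$. It then gives $|u_4^2-1|\le2/k^2$. Hence $u_1^2-u_4^2\ge1/(3k)-2/k^2\ge1/(4k)$.

A range of tilt $t$ can be divided into a folding range of tilt $g$ and a raising range of tilt $u$ whenever $t$ lies strictly between $g$ and $u$. To do so, fold low cards with probability $f=(t-u)/(g-u)$ and high cards with probability $fg/t$.

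Player 0 posts a blind, and the action proceeds in the order $1,2,3,0,1,\dots$, with at most four raises. Define $\sigma$ as follows.

- Player 1 opens with a raise with probability $u_1/2$ on high cards and $1/2$ on low cards.
- After that raise, player 2 folds with tilt $2$ or raises with tilt $u_2$.
- After both raises, player 3 folds with tilt $1/2$ or raises with tilt $u_3$.
- After three raises and a call by player 0, player 1 divides the range of tilt $u_1$ into a fold of tilt $2$ and a raise of tilt $u_4$.
- Facing the $j$-th raise, player 0 calls with probability $1/2$ on low cards. On high cards the probability is chosen to make the resulting tilt $u_j$. It equals $u_j/2$ for $j\le3$ and $u_4/(2u_3)$ for $j=4$.
- In every other case the actor folds.

The three divisions are valid by the estimates above. In each of them, every card folds with probability of order $1/k$. Exactly four showdowns occur.

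| Raises | Shown players | Their common tilt | Hidden tilts |
|---|---|---|---|
| 1 | 1 and 0 | $u_1$ | $2,\ 1$ |
| 2 | 2 and 0 | $u_2$ | $u_1,\ 1/2$ |
| 3 | 3 and 0 | $u_3$ | $2,\ u_2$ |
| 4 | 1 and 0 | $u_4$ | $u_2,\ u_3$ |

In each row the shown tilt is $\phi$ of the hidden tilts. So $Q_\sigma$ is invariant under exchanging the halves of the deck. Let $\sigma'$ be $\sigma$ with the halves exchanged. Then $Q_{\sigma'}=Q_\sigma$, while the opening decision alone gives $\mathrm{Err}(\sigma')\ge u_1-1$, which has order $1/k$.

Every tilt lies in $[1/2,2]$, so no card has weight above $4/(3n)$ in any range. Both profiles are therefore $(22/n)$-spread.

After any raise or call, one of the four lines reaches showdown without that player acting again. The continuation contains at most one fold of probability $\Theta(1/k)$, and all its other moves have probability bounded away from zero. The one-caller frequency is therefore $\Omega(1/n)$. $\square$

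*Proof of Corollary 7.1.* Couple play against $\sigma^{-i}$ and $\hat\sigma^{-i}$ until $i$ folds or the hand ends. The values differ by at most

$$U\sum_vQ_z(v)\,\mathbb E\big\|\hat\sigma_v(\cdot\mid h_j)-\sigma_v(\cdot\mid h_j)\big\| .$$

The sum is over decisions $v$ of opponents $j$ at which $i$ is live. The expectation is under $\mathrm{Join}_v(\rho^z_v,\rho^{-i}_v)$, where $\rho^z_v$ is the range of $z$.

By Assumption 3.2 for $i$, this law has normalizer at least $\gamma$, so its $j$-th marginal is at most $\rho^j_v/\gamma$. By Assumption 3.2 for $j$, we have $\pi^j_v\ge\gamma\rho^j_v$. Each term is thus at most $\gamma^{-2}\kappa(z)$ times the corresponding term of $\mathrm{Err}(\hat\sigma)$. $\square$

## B CONCLUSION

Showdown censoring can be undone from the public record. When checks and calls occur and ranges are not blocked, a spectator recovers every strategy at the optimal rate in $n$, $L$, $\beta$, and $\delta$. With only single callers, the outcome depends on how the calling frequency compares with card removal.

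The results assume stationary players and disclosure of all live hands at showdown. The constant in Theorem 4.1 is exponential in $m$ and $K$ and has not been optimized, and $\beta$ can be very small at a full table. Theorem 6.2 avoids both costs for spread ranges, but no polynomial-time estimator is given for that regime. That algorithmic question remains open, as does the case in which losing hands are mucked at showdown.
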